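\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\allowdisplaybreaks[1]
\newcommand{\R}{{\cal R}}
\newcommand{\hd}[1]{\par\vspace*{0.04in}\noindent{\bf #1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Global Regulation of Triangular Systems with Time-Delayed Dynamic Input Perturbations without Cascading Dominance or Known Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An explicit output-feedback controller that depends only on the order of the nominal system is shown to globally regulate a class of strict-feedback-like systems actuated through unknown dynamics with state and input delays. The first and last nominal states are measured. The upper diagonal terms are unknown positive locally H\"older functions of the first state, and the additive terms obey a triangular linear growth bound whose rate is an unknown function of that state. The input perturbation is monotone and coercive in the control and has a stable inverse. It must either satisfy bounds that are uniform in the unmodeled state or have subquadratic drift. Under these conditions, the plant state converges to zero with bounded control. The adaptive gain is also bounded under strong monotonicity and a local finite-gain condition. This removes cascading dominance and the knowledge of all bounding functions from a theorem of Krishnamurthy and Khorrami, and extends its convergence conclusion to every measurable delay with $t-\Delta(t)\to\infty$. The controller is smooth on an open set delimited by barriers and can be initialized independently of the plant state. We show that no controller that is continuous on the whole space serves the entire class, and that superquadratic drift can prevent global regulation.
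\end{abstract}

\section{Introduction}
\noindent This paper concerns output-feedback regulation of the plants
\begin{align}
\dot x_i&=a_i(x_1)x_{i+1}+\phi_i(t,x),\quad i=1,\ldots,n-1\nonumber\\
\dot x_n&=\mu(t,x,\psi,u)\nonumber\\
\dot\psi&=q_\psi(t,x,\psi,u,x_\Delta,\psi_\Delta,u_\Delta)\nonumber\\
y&=[x_1,x_n]^T
\label{sys}
\end{align}
with $n\geq2$. The nominal state is $x\in\R^n$, and $y$ is the measurement. The scalar control $u$ reaches the nominal system through the perturbation $\mu$, which depends on the state $\psi\in\R^{n_\psi}$ of an unmodeled subsystem. A subscript $\Delta$ means evaluation at time $t-\Delta(t)$. The delay and all the functions in \eqref{sys} are unknown. The goal is to drive $x$ and $\psi$ to zero from every initial condition.

Krishnamurthy and Khorrami \cite{KK17} solved this problem for known $a_i$ (their $\phi_{(i,i+1)}$). They combined dynamic high-gain scaling \cite{Pra03,KK04} with their technique for input unmodeled dynamics \cite{KK13,KK15}. Their theorem has four restrictions that matter here.
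\begin{enumerate}
\item The ratios $a_i/a_{i-1}$, $3\leq i\leq n-1$, must be bounded above and away from zero on the whole real line ({\em cascading dominance}).
\item Bounding functions must be known for $\phi_i$, for $\mu$ and its derivatives, and for the $\psi$ subsystem. An unknown factor may multiply $|x_1|$ in these bounds, but not the unmeasured states.
\item $\mu$ must be bounded uniformly in $\psi$, which excludes even $\mu=u+\psi$.
\item The delay must be bounded, with $|\dot\Delta|\leq\overline\Delta<1$ for a known $\overline\Delta$.
\end{enumerate}

For plants without input dynamics, dominance can be traded for polynomial bounds on ratios of system terms \cite{KK07}. Later developments of the scaling method include prescribed-time control \cite{KKK20,KK21} and matrix pencil realizations \cite{KK22}. These construct their gains from known upper diagonal terms, and \cite{KK21} retains a dominance condition even with $x$ measured. Unknown growth rates in the unmeasured states are treated in \cite{LL07,JXZ23,ZJLP26} when the rate is polynomial in the output. Funnel and prescribed performance control \cite{IRS02,BR08} can dispense with known bounds. For instance, \cite{BIR21} permits non-affine inputs and delays but feeds back output derivatives, while \cite{ZWD22} attains a prescribed tracking accuracy by output feedback with unknown control coefficients. We know of no result giving asymptotic regulation of \eqref{sys} without the first or the second restriction.

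Theorem~1 below removes both of them, using a controller of the same order $n+3$ as in \cite{KK17}. It also admits perturbations that violate the third. Under the remaining hypotheses of \cite{KK17}, convergence with bounded control needs only $t-\Delta(t)\to\infty$. The adaptive gain is bounded for the delays of \cite{KK17}, and for all bounded measurable delays under a local condition on the Lyapunov function of the $\psi$ subsystem (Corollary~1). The price is a controller with barriers, which Proposition~1 shows cannot be replaced by one that is continuous everywhere.

The main new device is a tube for $x_1$ whose width is of order $r^{-1/2}$, where $r$ is the scaling parameter, and whose center moves toward $x_1$ at the rate $\dot r/r$. The total displacement caused by this motion is of order $\int r^{-3/2}dr<\infty$. Hence $x_1$ is bounded before any stability has been proved. The motion of the center also supplies the damping that the scaled Lyapunov function needs while $r$ grows. Finally, the $a_i$ are almost constant across a narrow tube, so their ratios play no role.

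\section{Notations and Assumptions}
\noindent{\bf Notations:} $|\cdot|$ is the Euclidean norm, $m=n-1$, and $N=2n+3$. The $m\times m$ matrix $A$ has ones on its superdiagonal and zeros elsewhere. Also, $B=[0,\ldots,0,1]^T$, $C=[1,0,\ldots,0]$, and
\[
D=\diag(|i-\tfrac32|)_{i=1}^m,\qquad E=\diag(m-i)_{i=1}^m .
\]
The largest of the moduli of continuity of $a_1,\ldots,a_m$ on $[-M,M]$ is denoted by $\omega_M(\cdot)$. A {\em slow gain} is a smooth function $\kappa$ on $(0,\infty)$ with $\kappa(r)\to\infty$ as $r\to\infty$ such that, on $[1,\infty)$, $\kappa\geq1$, $\kappa'\geq0$, and $r\kappa'$ and $r^2\kappa''$ are bounded. Thus $\kappa(r)=O(\ln r)$. The default choice is $\kappa(r)=\ln(2+r)$. The letter $c$ denotes positive constants that may change from line to line and may depend on the plant and the solution, but not on time.

The functions $a_i$, $\phi_i$, and $q_\psi$ are continuous, $\mu$ is continuously differentiable, and $\Delta:[0,\infty)\to[0,\infty)$ is measurable. Plant initial data consist of $x(0)$, $\psi(0)$, and bounded Borel histories of $x,\psi,u$ on $t<0$. Solutions are locally absolutely continuous on an interval $[0,t_f)$, with continuous $u$, and differential relations hold almost everywhere. Along a solution, $\mu(t)$ stands for $\mu(t,x(t),\psi(t),u(t))$. The {\em drift} of $\mu$ is
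\[
\chi=\frac{\partial\mu}{\partial t}+\frac{\partial\mu}{\partial x}\dot x+\frac{\partial\mu}{\partial\psi}q_\psi .
\]
The assumptions are labeled B1--B5 to distinguish them from A1--A6 of \cite{KK17}. They are used only along solutions, so they need only hold on a set that $\psi$ does not leave.

\hd{Assumption B1:} (upper diagonal terms) Each $a_i$ is positive, and $\kappa(r)^{2n}\omega_M(r^{-1/2})\to0$ as $r\to\infty$ for every $M$. With the default $\kappa$, the limit condition holds for all locally H\"older $a_i$.

\hd{Assumption B2:} (growth of the additive terms) For some unknown continuous function $\Gamma$, we have $|\phi_i(t,x)|\leq\Gamma(x_1)\sum_{j=1}^i|x_j|$ for all $t$, $x$, and $i$.

\hd{Assumption B3:} (input perturbation) We have $\partial\mu/\partial u\geq0$. The functions $\mu$, $\partial\mu/\partial t$, $\partial\mu/\partial x$, and $(\partial\mu/\partial\psi)q_\psi$ are bounded, uniformly in $t$, on bounded sets of their other arguments. In addition, one of the following holds.

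(a) $\mu$ is bounded on bounded sets of $(x,u)$, uniformly in $(t,\psi)$. Also, $\sgn(u)\mu\to\infty$ as $|u|\to\infty$, uniformly in $(t,\psi)$ and in $x$ from any bounded set.

(b) $\sgn(u)\mu\to\infty$ as $|u|\to\infty$, uniformly in $t$ and in $(x,\psi)$ from any bounded set. Also, along each solution with bounded $x$, there are $c$ and $p\in[0,2)$ such that
\begin{equation}
|\chi(t)|\leq c\Big(1+\max_{0\leq\tau\leq t}|\mu(\tau)|\Big)^p .
\label{nagumo}
\end{equation}

\hd{Assumption B4:} (stable inverse of the input dynamics) Along each solution with bounded $x$ and $\mu$, the state $\psi$ is bounded. If also $t_f=\infty$, $u$ is bounded, and $(x,\mu)\to0$, then $\psi\to0$.

\hd{Assumption B5:} (local finite gain, used only to bound $r$) We have $\partial\mu/\partial u\geq\underline\mu$ for an unknown $\underline\mu>0$. For each solution on $[0,\infty)$ with bounded $x,\psi,u$, and each sufficiently small $\beta>0$, there is a $c$ such that
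\begin{equation}
\int_{t-1}^t\chi^2d\tau\leq ce^{-\beta t}S(t),\qquad t\geq1,
\label{gain}
\end{equation}
where $S(t)=1+\max_{0\leq\tau\leq t}e^{\beta\tau}\big(|x(\tau)|^2+\mu^2(\tau)\big)$.

\hd{Theorem 1:} There are a column vector $G$ and a row vector $K$, depending only on $n$, with the following property. Given a slow gain $\kappa=\kappa(r)$, form the controller with state $(\lambda,r,\xi,\zeta,\hat w)\in\R^4\times\R^m$ defined by
\begin{align}
w_1&=\sqrt r\,(x_1-\xi),\qquad v=-\kappa r^{n-\frac32}K\hat w\label{c1}\\
z&=x_n-v,\qquad s=\lambda r^Nz\label{c2}\\
h&=\frac{w_1^2}{1-\lambda w_1^2}+z^2\label{c3}\\
\dot\lambda&=1-\lambda,\qquad \dot r=hr\label{c4}\\
\dot\xi&=-\xi+h(x_1-\xi)\label{c5}\\
\dot{\hat w}&=(rA-hD)\hat w\nonumber\\
&\quad+r\diag(\kappa^2,\kappa^4,\ldots,\kappa^{2m})G(w_1-\hat w_1)\label{c6}\\
\dot\zeta&=-\frac{s}{1-s^2},\qquad u=\zeta-\artanh s .\label{c7}
\end{align}
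This controller is smooth on the open set
\[
{\cal D}=\{r>0,\ \lambda w_1^2<1,\ |s|<1\}.
\]
Initialize it in ${\cal D}$ with $\lambda(0)\in[0,1]$ and $r(0)\geq1$. When $\lambda(0)=0$, membership in ${\cal D}$ places no condition on the plant state or on $\xi(0),\zeta(0),\hat w(0)$.

For every plant satisfying B1--B4 and all plant initial data, a closed-loop solution exists, and every maximal solution has the following properties.
\begin{enumerate}
\item[(i)] It is defined on $[0,\infty)$, with $\sup\lambda w_1^2<1$ and $\sup|s|<1$. The signals $x,\psi,u,\lambda,\xi,\zeta,\hat w$, and $\dot r/r$ are bounded, and $x,\psi,\xi,\hat w$ converge to zero.
\item[(ii)] If B5 also holds, then $r$ has a finite limit, so the entire closed-loop state is bounded.
\item[(iii)] If $\lambda(0)=1$, $\xi(0)=x_1(0)$, and $\hat w(0)$ is chosen so that $z(0)=0$, then
\[
|x_1(t)-e^{-t}x_1(0)|\leq 2/\sqrt{r(0)},\qquad t\geq0 .
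\]
\end{enumerate}

\hd{Remark 1:} For any given positive continuous $a_i$, some slow gain satisfies B1. Take $r_1\geq1$ and $r_{j+1}\geq3r_j$ so large that $(j+1)^{2n}\omega_j(r_j^{-1/2})\leq1/j$ for all $j\geq1$. Let $\kappa_0$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Then $\kappa(r)=1+\sum_j\kappa_0(\ln(r/r_j))$ is a slow gain. For $j\geq M$, it satisfies $\kappa^{2n}\omega_M(r^{-1/2})\leq1/j$ on $[r_j,r_{j+1}]$. $\diamond$

\vspace*{0.04in}
The next statement contains the boundedness and convergence conclusions of \cite[Theorem~1]{KK17}. It omits A3 (cascading dominance) and weakens A6 (the delay condition). The consequences of A1, A2, A4, and A5 that we use, including the roles of $V_\psi$ and $\alpha_\psi$, are listed in its proof.

\hd{Corollary 1:} Let \eqref{sys} satisfy A1, A2, A4, and A5 of \cite{KK17}, with all constants and bounding functions unknown, and let $t-\Delta(t)\to\infty$. Use the default $\kappa$ if the $a_i$ are locally H\"older, and that of Remark~1 otherwise. Then (i) and (iii) of Theorem~1 hold. Moreover, $r$ is bounded if $\Delta$ is bounded and either
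\begin{enumerate}
\item[(a)] $\alpha_\psi(|\psi|)\leq cV_\psi(\psi)$ near $\psi=0$, as when both are quadratic, or
\item[(b)] $\Delta$ is locally absolutely continuous and $\dot\Delta\leq\overline\Delta<1$ for an unknown constant $\overline\Delta$.
\end{enumerate}

Two features of Theorem~1 reflect limitations of general controllers of the form
\begin{equation}
\dot\eta=F_1(\eta,y),\qquad u=F_2(\eta,y),
\label{general}
\end{equation}
where $\eta$ is finite-dimensional and $\eta(0)$ is any function of $y(0)$.

\hd{Proposition 1:} (a) If $F_1$ and $F_2$ are continuous on the whole space, there are a smooth plant satisfying B1--B5 and an initial state from which no closed-loop solution exists on $[0,\infty)$.

(b) For each $p>2$, there is a plant that satisfies B1--B5, except that \eqref{nagumo} holds with this $p$, and that is not globally regulated by any controller \eqref{general} with $F_1,F_2$ continuous on an open domain.

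\hd{Remark 2:} Several ingredients of the design are borrowed. The dynamic scaling and the coupled Lyapunov inequalities come from \cite{Pra03,KK04,KK06}. The extension \eqref{c7} is a barrier version of the one in \cite{KK15,KK17}. Barriers of infinite initial width come from funnel control \cite{IRS02}, and the $\artanh$ transformation from \cite{BR08}. The separate treatment of bounded and unbounded gains follows universal adaptive control, as in \cite{LL07}. B4 is the usual minimum-phase requirement on input dynamics (cf.\ \cite{PW96}). The use of \eqref{nagumo} is Nagumo's argument \cite{Nag37}, and Proposition~1(b) uses the escape mechanism of \cite{MPD94}. $\diamond$

\hd{Remark 3:} With an unknown constant $\theta$ and any bounded measurable delay, consider
\begin{align*}
\dot x_1&=x_2+\theta x_1e^{x_1^2}\\
\dot x_2&=e^{x_1}x_3+\theta x_2e^{x_1^2}\\
\dot x_3&=e^{-x_1}x_4+\theta x_3\cos(tx_4)\\
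\dot x_4&=\mu=u+\psi\\
\dot\psi&=\psi+4u+u_\Delta+x_{2,\Delta}^3 .
\end{align*}
This family violates all four restrictions in Section~I, and its $\psi$ subsystem is unstable for $u=0$. B1 and B2 are immediate. With $\mu=u+\psi$ also at negative times,
\[
\chi=\dot\psi=-3\psi-\psi_\Delta+f,\quad f=4\mu+\mu_\Delta+x_{2,\Delta}^3 .
\]
Suppose that $x$ is bounded. Take $\beta\geq0$ so small that $2e^{\beta\sup\Delta/2}\leq3-\beta/2$. Then $f^2\leq ce^{-\beta t}S(t)$, and variation of constants gives $\psi^2+\chi^2\leq ce^{-\beta t}S(t)$. The choice $\beta=0$ proves B3(b) with $p=1$ and the first part of B4, and $\beta>0$ proves B5. The rest of B4 follows from $3\limsup|\psi|\leq\limsup|\psi|+\limsup|f|$. $\diamond$

\hd{Remark 4:} B5 cannot simply be deleted from part (ii). The perturbation $\mu=u+\sin t$, with $\dot\psi=-\psi$, satisfies B3 and B4. The proof below gives $z\to0$ and $u+\sin t\to0$. A bounded $r$ would imply $s\to0$, hence $\dot\zeta\to0$ and $u-\zeta\to0$, which is incompatible with $u+\sin t\to0$. $\diamond$

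\section{Control Design and Stability Analysis}
\noindent{\bf Choice of $G$ and $K$:}
We use a known form of the coupled Lyapunov inequalities (cf.\ \cite{KK06}), and include its short proof. Fix $0<\underline a\leq\overline a$ and a positive diagonal matrix $D_0$. Let ${\cal A}$ be the set of $m\times m$ matrices with superdiagonal entries in $[\underline a,\overline a]$ and zeros elsewhere. Then there are $P=P^T>0$ and $k>0$ such that, for all $A_a\in{\cal A}$,
\begin{equation}
\begin{gathered}
PA_a+A_a^TP-2kC^TC\leq-I,\\ PD_0+D_0P\geq I .
\end{gathered}
\label{lmi}
\end{equation}
This is clear for $m=1$. For $m>1$, let $P',k'$ solve the problem for the coordinates $\eta'=[\eta_2,\ldots,\eta_m]^T$, and set
\[
\eta^TP\eta=p_1\eta_1^2-2(k'/\underline a)\eta_1\eta_2+\eta'^TP'\eta' .
\]
For large $p_1$, both $P$ and $PD_0+D_0P$ are positive definite, by Schur complements. When $\eta_1=0$, we have $2\eta^TPA_a\eta\leq-|\eta'|^2$. By compactness of ${\cal A}$ and of the unit sphere, $2\eta^TPA_a\eta-2k\eta_1^2$ is therefore uniformly negative definite for large $k$. Multiplying $P$ and $k$ by a large number gives \eqref{lmi}.

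Apply \eqref{lmi} with ${\cal A}=\{A\}$ and $D_0=D$, and call the solution $P_o$. With $G=kP_o^{-1}C^T$ and $A_o=A-GC$,
\begin{equation}
P_oA_o+A_o^TP_o\leq-I,\qquad P_oD+DP_o\geq I .
\label{lo}
\end{equation}
Next let $J$ reverse the order of the coordinates, so that $JA^TJ=A$ and $JC^T=B$. Apply \eqref{lmi} with $D_0=JDJ$ and put $Q=JPJ$. Then $AQ+QA^T-2kBB^T\leq-I$ and $QD+DQ\geq I$. Let $P_c$ be a large multiple of $Q^{-1}$, and let $K=B^TP_c\neq0$. For some $k_c>0$,
\begin{equation}
\begin{gathered}
P_cA+A^TP_c\leq-I+k_cK^TK,\\ P_cD+DP_c\geq I .
\end{gathered}
\label{lc}
\end{equation}
These choices involve only $n$.

\hd{Bounds that do not depend on the size of $r$:}
The Carath\'eodory existence argument for retarded equations \cite[Ch.~2]{HL93} applies, since delayed values taken from the history are fixed bounded measurable functions of time. It gives local solutions, and a solution on a finite interval can be continued if it stays in a compact subset of the closed-loop domain. Uniqueness is not needed.

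Fix a maximal solution on $[0,t_f)$ and a time $t_0\in(0,t_f)$. All signals are bounded on $[0,t_0]$, so we work on $[t_0,t_f)$. There $0<\lambda(t_0)\leq\lambda\leq1$, $h\geq0$, and $r\geq1$ is nondecreasing. Membership in ${\cal D}$ gives
\begin{equation}
|w_1|\leq c,\quad |x_1-\xi|\leq cr^{-1/2},\quad |z|\leq cr^{-N}.
\label{tube}
\end{equation}
Consequently,
\[
\int_{t_0}^{t_f}h|x_1-\xi|\,dt\leq c\int_{t_0}^{t_f}r^{-3/2}\dot r\,dt<\infty .
\]
By \eqref{c5}, $\xi$ is bounded, and hence so is $x_1$. Fix $M$ with $|x_1|\leq M$ and $|\xi|+1\leq M$. By B1 and B2, there are $\underline a,\overline a>0$ with $\underline a\leq a_i\leq\overline a$ on $[-M,M]$, and
\begin{equation}
|\phi_i|\leq c\,(|x_1|+\cdots+|x_i|).
\label{lin}
\end{equation}
We also record that
\begin{equation}
\dot w_1=\sqrt r\,(\dot x_1+\xi)-\tfrac12hw_1 .
\label{w1dot}
\end{equation}
Without the second term of \eqref{c5}, the last term of \eqref{w1dot} would have the opposite sign.

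\hd{Mismatch term $u_d$:}
For the analysis, define
\[
\tilde u=\dot v-(\lambda^{-1}+Nh)z,\qquad u_d=\mu-\tilde u .
\]
From $\dot z=\mu-\dot v$ and \eqref{c4}, we obtain
\begin{equation}
\dot z=u_d-(\lambda^{-1}+Nh)z
\label{zdot}
\end{equation}
and $\dot s=\lambda r^Nu_d-s$. Hence \eqref{c7} gives
\begin{equation}
\dot u=-\frac{\lambda r^N}{1-s^2}\,u_d .
\label{udot}
\end{equation}
Since $\dot\mu=\chi+(\partial\mu/\partial u)\dot u$ and $\partial\mu/\partial u\geq0$,
\begin{equation}
\frac{d}{dt}|\mu|\leq|\chi|\quad\mbox{wherever }|\mu|>|\tilde u| .
\label{oneside}
\end{equation}
We next show, separately for bounded and unbounded $r$, that
\begin{equation}
x,\ \hat w,\ h,\ \tilde u\ \mbox{ are bounded on }[t_0,t_f).
\label{claim}
\end{equation}
No bound on $u$ or $\psi$ is used for this.

\hd{The nominal subsystem when $r$ is bounded:}
Let $\Lambda=\diag(\kappa^{2(m-i)})_{i=1}^m$ and $\hat\epsilon=\Lambda\hat w$. Since $\Lambda A\Lambda^{-1}=\kappa^2A$,
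\[
\dot{\hat\epsilon}=\Big(r\kappa^2A_o-hD+2\frac{\dot\kappa}{\kappa}E\Big)\hat\epsilon+r\kappa^{2m}Gw_1 .
\]
Choose $j>0$ with $2(P_oE+EP_o)\leq jP_o$, and put $U_o=\kappa^{-j}\hat\epsilon^TP_o\hat\epsilon$. Since $\dot\kappa\geq0$ and $r$ is bounded, \eqref{lo} gives
\begin{equation}
\dot U_o\leq-U_o/c+cw_1^2 .
\label{Uo}
\end{equation}
Thus $\hat w$, $v$, and $x_n=v+z$ are bounded.

Take $P,k$ from \eqref{lmi} for the interval $[\underline a,\overline a]$ found above. For a constant $L\geq1$, let $\eta_i=x_i/L^{i-1}$, $i\leq m$. Then
\[
\dot\eta=LA_a(t)\eta+\Phi+L^{1-m}Ba_mx_n ,
\]
where $A_a(t)\in{\cal A}$. By \eqref{lin}, $|\Phi|\leq c|\eta|$ with $c$ independent of $L$. For large $L$, the function $U_x=\eta^TP\eta$ therefore satisfies
\begin{equation}
\dot U_x\leq-U_x/c+c(x_1^2+x_n^2).
\label{Ux}
\end{equation}
Hence $x$ and $\dot x_1$ are bounded.

Let $\sigma=\lambda w_1^2<1$. Since $h\geq\sigma/(1-\sigma)$, \eqref{w1dot} yields
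\[
\dot\sigma\leq c-h\sigma\leq c-\frac{\sigma^2}{1-\sigma}.
\]
So $\sup\sigma<1$, and $h$ is bounded. It follows from \eqref{c1} and \eqref{c6} that
\begin{equation}
|\tilde u|\leq c(|\hat w|+|w_1|+|z|),
\label{utA}
\end{equation}
which completes \eqref{claim} in this case.

\hd{Scaled states and observer errors when $r$ is unbounded:}
Now suppose that $r\to\infty$ as $t\to t_f$. ``Eventually'' and $o(1)$ refer to this limit. Let $\rho=r^{-1/2}$ and $\omega=\omega_M(\rho)$, and introduce the averages
\[
\tilde a_i(t)=\frac1{2\rho}\int_{\xi-\rho}^{\xi+\rho}a_i(\pi)\,d\pi\in[\underline a,\overline a].
\]
With $a_i^\pm=a_i(\xi\pm\rho)$,
\[
\dot{\tilde a}_i=\frac{\dot\xi}{2\rho}(a_i^+-a_i^-)+\frac{\dot\rho}{2\rho}(a_i^++a_i^--2\tilde a_i).
\]
We have $|\dot\xi|/\rho\leq c(\sqrt r+h)$ and $|\dot\rho|/\rho=h/2$. Subadditivity of $\omega_M$ and \eqref{tube} therefore give
\begin{equation}
|a_i(x_1)-\tilde a_i|\leq c\omega,\qquad|\dot{\tilde a}_i|\leq c\omega(r+h).
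\label{avg}
\end{equation}
Put $b_1=1$, $b_i=\tilde a_1\cdots\tilde a_{i-1}$, and $w_i=b_ir^{\frac32-i}x_i$ for $2\leq i\leq n$. The $b_i$ are bounded above and away from zero, and
\[
w_n=-b_n\kappa K\hat w+b_nr^{\frac32-n}z .
\]
Let $w=[w_1,\ldots,w_m]^T$ and $\epsilon=\Lambda(w-\hat w)$, so that $|w-\hat w|\leq|\epsilon|$. From \eqref{sys}, \eqref{c6}, \eqref{w1dot}, and $\Lambda B=B$,
\begin{align}
\dot w&=(rA-hD)w-rb_n\kappa BK\hat w+\delta\label{wdot}\\
\dot\epsilon&=\Big(r\kappa^2A_o-hD+2\frac{\dot\kappa}{\kappa}E\Big)\epsilon\nonumber\\
&\quad-rb_n\kappa BK\hat w+\Lambda\delta ,\label{edot}
\end{align}
where $\delta=\delta^0+\sqrt r\,\xi C^T+b_nr^{\frac52-n}zB$ and
\[
\delta^0_i=r\Big(\frac{a_i(x_1)}{\tilde a_i}-1\Big)w_{i+1}+\frac{\dot b_i}{b_i}w_i+b_ir^{\frac32-i}\phi_i .
\]

\hd{Lyapunov functions $V$ and $W$ when $r$ is unbounded:}
Let $V=w^TP_cw+\epsilon^TP_o\epsilon$. By \eqref{lin}, $r^{\frac32-i}|\phi_i|\leq c(|w|+\sqrt r|\xi|)$. Together with \eqref{avg} and $n\geq2$, this gives
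\begin{equation}
|\delta|\leq c[1+\kappa\omega(r+h)]\sqrt V+c\sqrt r\,(|\xi|+|z|).
\label{delta}
\end{equation}
The terms $-rb_n\kappa BK\hat w$ in \eqref{wdot} and \eqref{edot} contribute to $\dot V$ the product of $rb_n\kappa$ and
\begin{align*}
&-2(Kw)(K\hat w)-2(B^TP_o\epsilon)(K\hat w)\\
&\qquad\leq-(Kw)^2+(K(w-\hat w))^2+(B^TP_o\epsilon)^2\\
&\qquad\leq-(Kw)^2+c|\epsilon|^2 .
\end{align*}
Also, $\dot\kappa/\kappa=hr\kappa'/\kappa=o(1)h$. Hence \eqref{lo} and \eqref{lc} imply
\begin{align*}
\dot V&\leq-(r+h)|w|^2-r(b_n\kappa-k_c)(Kw)^2\\
&\quad-[r(\kappa^2-c\kappa)+(1-o(1))h]|\epsilon|^2\\
&\quad+c\kappa^{2m-2}\sqrt V|\delta| .
\end{align*}
Eventually $b_n\kappa\geq k_c$ and $\kappa^2-c\kappa\geq1$. Moreover, $\kappa^{2m-2}=o(r)$, and $\kappa^{2m-1}\omega\to0$ by B1. Substituting \eqref{delta} and applying Young's inequality to its last term, we find a constant $\nu>0$ such that eventually
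\begin{equation}
\dot V\leq-\nu(r+h)V+c\kappa^{4n}(\xi^2+z^2).
\label{Vdot}
\end{equation}
Since $\xi$ and $z$ are bounded, the last term is $o(r)$. So, for every $\varepsilon>0$, eventually $\dot V\leq-\nu(r+h)(V-\varepsilon)$. Because $\int_{t_0}^th\,d\tau=\ln(r(t)/r(t_0))\to\infty$, we conclude that $V\to0$. Then $w_1\to0$, while $z\to0$ by \eqref{tube}. Thus $h\to0$. As the integral of $h$ diverges, we must have $t_f=\infty$.

To return to the unscaled variables, let $W=V+\sqrt r\,\xi^2$. By \eqref{c5},
\[
\frac d{dt}(\sqrt r\,\xi^2)=-\Big(2-\frac h2\Big)\sqrt r\,\xi^2+2h\xi w_1 .
\]
Since $h\to0$ and $\kappa^{4n}=o(\sqrt r)$, \eqref{Vdot} gives, eventually,
\begin{equation}
\dot W\leq-W+rz^2 .
\label{Wdot}
\end{equation}
By \eqref{tube} and $h\to0$, the derivative of $r^{2N-1}W$ is eventually at most $-\frac12r^{2N-1}W+c$. Therefore
\begin{equation}
\Theta:=\sqrt W+|z|\leq cr^{\frac12-N}.
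\label{Theta}
\end{equation}
Equation \eqref{c6} gives $|\dot{\hat w}|\leq cr\kappa^{2m}\Theta$, so $|\dot v|\leq cr^{n-\frac12}\kappa^{2m+1}\Theta$. With the definitions of $w$, $v$, and $\tilde u$, this yields
\begin{equation}
|x|+|\tilde u|\leq cr^n\Theta\to0 .
\label{unscale}
\end{equation}
Thus \eqref{claim} holds in this case as well, and $x,\xi,\hat w,\tilde u\to0$.

\hd{Boundedness of $u$ and $\psi$, and existence for all time:}
Here $r$ may be bounded or unbounded. By \eqref{claim}, $d=\sup_{t\geq t_0}|\tilde u|$ is finite.

Under B3(a), $\sgn(u)\mu>d$ whenever $|u|$ is large enough, and then $u\dot u<0$ by \eqref{udot}. So $u$ is bounded. Then $\mu$ is bounded by B3(a), and $\psi$ by B4.

Under B3(b), suppose that $\mu$ is unbounded. Let $H$ exceed both $d$ and $\max_{[0,t_0]}|\mu|$. Let $t_2$ be the first time at which $|\mu|=2H$, and let $t_1>t_0$ be the last earlier time at which $|\mu|=H$. By \eqref{oneside} and \eqref{nagumo}, $H\leq c(1+2H)^p(t_2-t_1)$. Since $\dot x_n=\mu$ has constant sign on $[t_1,t_2]$,
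\[
|x_n(t_2)-x_n(t_1)|\geq H(t_2-t_1)\geq\frac{H^2}{c(1+2H)^p}.
\]
As $H\to\infty$, this contradicts \eqref{claim}. Hence $\mu$ is bounded. Then $\psi$ is bounded by B4, and $u$ by the coercivity in B3(b).

In both cases, $s=\tanh(\zeta-u)$ shows that $\dot\zeta$ has the sign of $u-\zeta$. Thus $\zeta$ is bounded and $\sup|s|<1$. Boundedness of $h$ gives $\sup\lambda w_1^2<1$ and bounds $r$ on finite intervals. If $t_f$ were finite, the solution would stay in a compact subset of the closed-loop domain and could be continued. Hence $t_f=\infty$.

\hd{Asymptotic convergence:}
We already know that $x,\xi,\hat w,\tilde u\to0$ if $r$ is unbounded. If $r$ is bounded, then $h$ is integrable, so $w_1$ and $z$ are square integrable. Their derivatives are bounded by \eqref{w1dot} and \eqref{zdot}, so both tend to zero by Barbalat's lemma. Then \eqref{c5} gives $\xi,x_1\to0$, and \eqref{Uo} gives $\hat w,x_n\to0$. Finally, \eqref{Ux} and \eqref{utA} give $x,\tilde u\to0$.

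In either case, B3 provides a constant $\overline\chi>0$ with $|\chi|\leq\overline\chi$. Fix $\varepsilon>0$, and suppose that $|\mu(t)|\geq2\varepsilon$ at arbitrarily large times $t$. Once $|\tilde u|<\varepsilon$, \eqref{oneside} forces $|\mu|\geq\varepsilon$ on $[t-\varepsilon/\overline\chi,t]$. On this interval, $x_n$ changes by at least $\varepsilon^2/\overline\chi$, contrary to $x_n\to0$. So $\mu\to0$, and B4 gives $\psi\to0$. This proves (i).

\hd{Boundedness of the scaling parameter:}
Assume B5 and suppose that $r\to\infty$. We show that $h$ is integrable, which is a contradiction. All differential inequalities below hold for large $t$.

We first bound $\dot{\tilde u}$. By \eqref{w1dot} and $|x_2|\leq c\kappa\sqrt r\,\Theta$, we have $|\dot w_1|\leq cr\kappa\Theta$. By \eqref{zdot}, $|\dot z|\leq|u_d|+c|z|$. Both are bounded, by \eqref{Theta} and the boundedness of $\mu$ and $\tilde u$. Hence
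\[
\dot h=\frac{2w_1\dot w_1+\dot\lambda w_1^4}{(1-\lambda w_1^2)^2}+2z\dot z
\]
is bounded. Differentiating \eqref{c6} now gives $|\ddot{\hat w}|\leq cr^2\kappa^{4m}\Theta$. The first two time derivatives of $\kappa r^{n-\frac32}$ are at most $c\kappa r^{n-\frac32}$ in magnitude. Therefore $|\ddot v|\leq cr^{n+\frac12}\kappa^{4m+1}\Theta$, and
\[
|\dot{\tilde u}|\leq cr^{n+1}\Theta+c|u_d| .
\]
By \eqref{udot},
\[
\dot u_d=-\frac{\partial\mu}{\partial u}\frac{\lambda r^N}{1-s^2}u_d+\chi-\dot{\tilde u}.
\]
Using $\lambda\geq\frac12$, Young's inequality, and $N=2n+3$, we get
\[
\frac d{dt}u_d^2\leq-\frac{\underline\mu}2r^Nu_d^2+cr^{-N}\chi^2+\frac cr(W+z^2).
\]
Also, \eqref{zdot} gives $\frac d{dt}(rz^2)\leq-rz^2+ru_d^2$. Combining these inequalities with \eqref{Wdot}, we see that $Y=W+2rz^2+u_d^2$ satisfies $\dot Y\leq-\frac13Y+cr^{-N}\chi^2$. Let $Z=r^{2n}Y$. By $h\to0$ and \eqref{unscale},
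\begin{equation}
\dot Z\leq-\tfrac14Z+cr^{-3}\chi^2,\qquad|x|^2+\mu^2\leq cZ .
\label{Zdot}
\end{equation}

Choose $\beta\in(0,\frac18]$ for which \eqref{gain} holds. For large $T\geq1$ and all $t\geq T$,
\begin{align}
e^{\beta t}Z(t)&\leq e^{\beta T}Z(T)+\frac{c}{r(T)^3}\int_T^te^{-\frac{t-\tau}8}e^{\beta\tau}\chi^2d\tau\nonumber\\
&\leq e^{\beta T}Z(T)+cr(T)^{-3}S(t).
\label{small}
\end{align}
For the second line, cover $[T,t]$ by the intervals $[t-j-1,t-j]$, with integers $0\leq j\leq t-T$. Apply \eqref{gain} to each and sum the geometric series. The constants do not depend on $T$. By \eqref{Zdot}, \eqref{small}, and monotonicity of $S$,
\[
S(t)\leq S(T)+ce^{\beta T}Z(T)+cr(T)^{-3}S(t).
\]
Fix $T$ so large that the coefficient of $S(t)$ on the right is at most $\frac12$. Then $S$ is bounded, and \eqref{small} gives $Z\leq ce^{-\beta t}$. Since $h\leq c(w_1^2+z^2)\leq cZ$, the function $h$ is integrable. This contradiction proves (ii).

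\hd{Transient bound:}
With the initialization in (iii), $w_1(0)=s(0)=0$ and $\lambda\equiv1$. Hence $|x_1-\xi|<r^{-1/2}$ for all $t\geq0$. By \eqref{c5},
\[
|\xi(t)-e^{-t}x_1(0)|\leq\int_0^t\frac{\dot r\,d\tau}{r^{3/2}}=\frac2{\sqrt{r(0)}}-\frac2{\sqrt{r(t)}} .
\]
Adding the two bounds proves (iii) and completes the proof of Theorem~1. $\diamond$

\hd{Proof of Corollary 1:}
A1 of \cite{KK17} bounds the $a_i$ below by a positive constant. A2 states that $|\phi_i|\leq\Gamma(x_1)[\theta|x_1|+\sum_{j=2}^i|x_j|]$. With our choice of $\kappa$, these give B1 and B2. A4 includes $\partial\mu/\partial u\geq\underline\mu>0$ and $|\mu|\leq\overline\mu(y,u)$ for a continuous $\overline\mu$. Hence $\sgn(u)\mu\geq\underline\mu|u|-\overline\mu(y,0)$, and B3(a) holds.

A5 supplies a Lyapunov function $V_\psi$ and a class ${\cal K}_\infty$ function $\alpha_\psi$. As usual, $V_\psi$ is understood to be positive definite and radially unbounded, and the bounding functions to be locally bounded. Write $\alpha=\alpha_\psi(|\psi|)$. For bounded $x$ and $x_\Delta$, A5 gives
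\begin{equation}
\begin{gathered}
\dot V_\psi\leq-\alpha+c(|x|^2+|x_\Delta|^2+\gamma_s+\gamma_{s,\Delta}),\\
0\leq\gamma_s(y,u)\leq c\mu^2,\qquad\alpha\geq\underline V_\psi V_\psi,
\end{gathered}
\label{iss}
\end{equation}
with a constant $\underline V_\psi>0$. If $u$ and $u_\Delta$ are also bounded, the derivative bounds of A4, combined with A5, give $|\partial\mu/\partial x|^2\leq c(1+\alpha)$ and
\begin{equation}
\Big|\frac{\partial\mu}{\partial t}\Big|^2+\Big|\frac{\partial\mu}{\partial\psi}q_\psi\Big|^2\leq c(|x|^2+|x_\Delta|^2+\alpha+\alpha_\Delta).
\label{der}
\end{equation}
This proves the rest of B3. The forcing in \eqref{iss} is bounded when $x$ and $\mu$ are bounded. It tends to zero when they do, because $t-\Delta(t)\to\infty$. Hence B4 holds.

It remains to verify \eqref{gain} when $\Delta\leq\Delta_M<\infty$ and (a) or (b) holds. Consider a solution with bounded $x,\psi,u$, and let $0<\beta<\underline V_\psi$. Since $\chi$ is bounded, it suffices to treat $t\geq1+\Delta_M$. The forcing in \eqref{iss} is at most $ce^{-\beta t}S(t)$ for all $t\geq0$. Comparison, followed by integration of \eqref{iss}, gives
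\[
V_\psi(\psi(t))+\int_{t-1-\Delta_M}^t\alpha\,d\tau\leq ce^{-\beta t}S(t).
\]
By \eqref{der} and $|\dot x|\leq c(|x|+|\mu|)$,
\[
\chi^2\leq c\big(e^{-\beta t}S(t)+\alpha+\alpha_\Delta\big).
\]
In case (a), $\alpha\leq cV_\psi$ along the bounded solution, so $\alpha_\Delta\leq ce^{-\beta t}S(t)$ pointwise. In case (b), the substitution $\tau\mapsto\tau-\Delta(\tau)$ gives
\[
\int_{t-1}^t\alpha_\Delta\,d\tau\leq\frac1{1-\overline\Delta}\int_{t-1-\Delta_M}^t\alpha\,d\tau .
\]
Either estimate proves B5. $\diamond$

\hd{Proof of Proposition 1:}
In both parts, take $a_i=1$ and $\phi_i=0$ for $i\geq2$.

(a) Take $\mu=u$, $\dot\psi=-\psi$, and $x(0)=[1,0,\ldots,0]^T$. This fixes $\eta_0=\eta(0)$. Let $g(x_1)$ be one plus the maximum of $|F_1|+|F_2|$ over $|\eta-\eta_0|\leq1$ and $|x_n|\leq1$. The function $g$ is continuous. Choose a smooth $\phi_1(x_1)$ with $\phi_1(0)=0$ and $\phi_1\geq1+2x_1^2g(x_1)$ for $x_1\geq1$. Then B1--B5 hold.

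As long as $|\eta-\eta_0|\leq1$ and $|x_j|\leq1$ for $j\geq2$, we have $\dot x_1\geq2x_1^2g(x_1)$. Hence $\int_0^tg(x_1)\,d\tau\leq\frac12$. Since $|\dot\eta|\leq g$ and $|\dot x_j|\leq g$ for $j\geq2$, these constraints never become active. Since $g\geq1$, it follows that $t_f\leq\frac12$.

(b) Take $\phi_1=0$, $\mu=u+\psi$, and $\dot\psi=-\psi+|\mu|^p$. Then $\chi=\dot\psi$, and variation of constants gives \eqref{nagumo}, B4, and B5. Let $x(0)=0$, which fixes $\eta_0$ independently of $\psi_0=\psi(0)$. For some $\varepsilon>0$, the functions $F_1,F_2$ are bounded on the set where $|x|+|\eta-\eta_0|\leq\varepsilon$.

If $\psi_0$ is large, then $\dot\psi\geq\frac12\psi^p$ and $|\dot x|+|\dot\eta|\leq2\psi$ while the solution is in this set. During that time,
\[
|x|+|\eta-\eta_0|\leq\int_{\psi_0}^\infty4\pi^{1-p}d\pi=\frac{4\psi_0^{2-p}}{p-2}.
\]
For large $\psi_0$, the right side is below $\varepsilon$. The solution therefore never leaves the set, and $\psi$ escapes in finite time. $\diamond$

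\section{Conclusion}
A single controller of order $n+3$ regulates every plant \eqref{sys} with positive locally H\"older upper diagonal terms that satisfies B2--B4. It uses no dominance relation, no bounding function, and no information about the delay. Its gain is bounded under B5, which covers the input dynamics and delays of \cite{KK17}. As in \cite{KK17}, the conclusion is boundedness and convergence, and Lyapunov stability is not asserted. The signs of the control coefficients are assumed known and the measurements exact, and the powers of $r$ have not been optimized. The critical exponent $p=2$ in \eqref{nagumo} and the effect of measurement noise on the barriers are not settled here.

\end{document}
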